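# A Cofactor Proof of the Fundamental Theorem of Volumetric Stretch Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Volume-/mass-preserving parameterizations of tetrahedral meshes are often computed by minimizing the volumetric stretch energy. The method rests on a theorem of Huang, Liao, Lin, Yueh and Yau, which identifies the minimizers of prescribed total volume with the volume-/mass-preserving maps. Existing proofs use either computer algebra or the cotangent formula for the Dirichlet integral. In this paper, we replace both by the fact that a determinant with two equal columns vanishes. The proof takes a few lines, covers folded and collapsed tetrahedra, and also gives the gradient formula. The original proof tacitly assumes that a volume-/mass-preserving map exists, and we show that this assumption cannot be removed. As supplements, we prove modified versions of the two accompanying convergence results.

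**Key words.** volume-/mass-preserving parameterization, volumetric stretch energy, cofactor, R-linear convergence, projected gradient method

**MSC codes.** 68U05, 65D18, 65K10

## 1. Introduction

A volume-/mass-preserving parameterization carries a solid onto a regular domain, such as the unit ball, so that each tetrahedron receives a prescribed volume. Such maps are used in shape registration and medical image analysis. Yueh, Li, Lin and Yau [11] compute them by volumetric stretch energy minimization (VSEM), in which the energy is built from a Laplacian matrix that depends on the map. Following Yueh's work on surfaces [10], Huang et al. [4, Theorem 3.2] established what they call the fundamental theorem of this method: among maps of the correct total volume, the minimizers are the volume-/mass-preserving maps.

The proof has two steps. The first expresses the energy through the image volumes, and this is where the work lies. In [4], it is a symbolic expansion in MATLAB. The simplest hand proof known to us is that of Tan, Li, Lin and Yau [8, Lemmas 1–2 and Theorem 3], which holds in every dimension. They introduce the Dirichlet integral, bring it into cotangent form using identities for heights, dihedral angles and face areas, and evaluate it at the identity map of the image mesh. Recent treatments [5, 7] also rely on cotangent formulas. The second step minimizes over the image volumes. It is done with Lagrange multipliers in [4, 8], with the Cauchy–Schwarz inequality in [6, Theorem 2.1], and, for surfaces, with a variance identity in [7, Corollary 4].

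In this paper, we observe that the first step needs neither the Dirichlet integral nor any cotangent identity. On each tetrahedron, the stretch Laplacian is a Gram matrix of cofactors of the volume determinant, so cofactor expansion evaluates the energy at once. The ingredients are classical. Gram matrices of face normals are familiar from finite elements (see, e.g., [9]), and the normal form of the volume gradient is used in [3, 8]. For the second step, we keep the variance identity of [7] and [8, Theorem 2].

Our contributions are the following.

1. We give a short, self-contained proof of the fundamental theorem, including the energy formula behind it. The gradient formula follows from the same lemma.
2. The proof in [4] treats the image volumes as free variables, and so presumes that the optimal volumes are attained by a map. The possibility that they are not is noted in [8]. We make this assumption explicit and prove that the equivalence can fail without it.
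3. We prove local R-linear convergence of VSEM and an $\mathcal O(1/m)$ bound for the associated projected gradient method. These supplements have different hypotheses from [4, Theorems 4.3 and 5.1], which we do not claim to prove as stated.

Section 2 recalls the energy. Section 3 proves the fundamental theorem; that proof ends in Subsection 3.1 and uses no outside result. Sections 4 and 5 treat convergence, and Section 6 concludes.

Our notation is as follows.

- $\mathbf f_i$ and $\mathbf f^s$ are row $i$ and column $s$ of a matrix $\mathbf f$, and $f_i^s$ is their common entry.
- $\mathtt I$ and $\mathtt B$ index the interior and boundary vertices. As subscripts, they select submatrices.
- $|\tau|$ is the volume of $\tau$, $\mathbf 1$ is a column of ones, and $\|\cdot\|$ is the Frobenius norm.
- Statement and equation numbers in [4] refer to the arXiv version of October 2022.

## 2. Tetrahedral meshes and volumetric stretch energy

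Let $\mathcal M\subset\mathbb R^3$ be a compact connected 3-manifold, triangulated with vertices $\mathbf v_1,\dots,\mathbf v_n$ and a set $\mathbb T(\mathcal M)$ of positively oriented tetrahedra. Each tetrahedron $\tau$ has a mass $\mu(\tau)>0$. We identify a map $f:\mathcal M\to\mathbb R^3$ that is affine on each tetrahedron with the matrix $\mathbf f\in\mathbb R^{n\times3}$ whose rows are $\mathbf f_i=f(\mathbf v_i)$. All maps below are of this kind. As in [4, (3.8)], put
$$
\mu(\mathcal M)=\sum_\tau\mu(\tau),\qquad |f(\mathcal M)|=\sum_\tau|f(\tau)|.
$$
The map $f$ is *volume-/mass-preserving* if $|f(\tau)|=\mu(\tau)$ for every $\tau$.

Number the vertices of a tetrahedron $\tau$ from 1 to 4, and let $\mathbf f_\tau\in\mathbb R^{4\times 3}$ collect their images. Let $A_i$ be the area of the face of $f(\tau)$ opposite $\mathbf f_i$. Let $\theta_{ij}$ be the interior dihedral angle between the faces opposite $\mathbf f_i$ and $\mathbf f_j$. The $4\times4$ matrix $L_\tau(f)$ is defined by
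$$
[L_\tau(f)]_{ij}=-\frac{A_iA_j\cos\theta_{ij}}{9\mu(\tau)}\quad(i\ne j),\qquad L_\tau(f)\mathbf 1=\mathbf 0, \tag{2.1}
$$
and by continuity when $f(\tau)$ is flat. Assembling these blocks gives the volumetric stretch Laplacian $L_V(f)\in\mathbb R^{n\times n}$. The volumetric stretch energy is
$$
E_V(f)=\frac12\operatorname{trace}\big(\mathbf f^\top L_V(f)\mathbf f\big)=\frac12\sum_\tau\operatorname{trace}\big(\mathbf f_\tau^\top L_\tau(f)\mathbf f_\tau\big). \tag{2.2}
$$

*Remark 2.1.* The weights in (2.1) are those defined in the first line of [4, (2.5b)]. The cross-product expression in the last line of that display has the opposite sign, which we treat as a misprint.

## 3. Volumetric stretch energy minimizers vs. volume-/mass-preserving maps

Write the signed volume of $f(\tau)$ and its gradient as
$$
D_\tau=\frac16\det\begin{bmatrix}\mathbf 1&\mathbf f_\tau\end{bmatrix},\qquad N_\tau=\left[\frac{\partial D_\tau}{\partial f_i^s}\right]\in\mathbb R^{4\times3}.
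$$
Thus $|D_\tau|=|f(\tau)|$, and the entries of $6N_\tau$ are cofactors.

**Lemma 3.1.** *For every map $f$ and every tetrahedron $\tau$,*
$$
N_\tau^\top\mathbf 1=\mathbf 0,\qquad N_\tau^\top\mathbf f_\tau=D_\tau I_3,\qquad L_\tau(f)=\frac{N_\tau N_\tau^\top}{\mu(\tau)}. \tag{3.1}
$$

*Proof.* A determinant is linear in each column. Hence, for $\mathbf u\in\mathbb R^4$, entry $s$ of $N_\tau^\top\mathbf u$ is $D_\tau$ with the column $\mathbf f_\tau^s$ replaced by $\mathbf u$. This equals $D_\tau$ if $\mathbf u=\mathbf f_\tau^s$, and vanishes if $\mathbf u$ is one of the other three columns. The first two identities follow.

For the third, we may assume by continuity that $D_\tau\neq0$. Volume is one third of base times height, so row $i$ of $N_\tau$ is $\operatorname{sign}(D_\tau)A_i\mathbf n_i/3$, where $\mathbf n_i$ is the inward unit normal of the face opposite $\mathbf f_i$. Since $\mathbf n_i\cdot\mathbf n_j=-\cos\theta_{ij}$, the two sides agree off the diagonal. Both annihilate $\mathbf 1$, so they agree on the diagonal too. ∎

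### 3.1. Equivalence of energy minimization and volume/mass preservation

The lemma gives the energy formula [4, Theorem 3.1] directly.

**Theorem 3.2.** *Every map $f$ satisfies*
$$
E_V(f)=\frac32\sum_\tau\frac{|f(\tau)|^2}{\mu(\tau)}. \tag{3.2}
$$

*Proof.* By (3.1),
$$
\mathbf f_\tau^\top L_\tau(f)\mathbf f_\tau=\frac{(N_\tau^\top\mathbf f_\tau)^\top(N_\tau^\top\mathbf f_\tau)}{\mu(\tau)}=\frac{D_\tau^2}{\mu(\tau)}I_3 .
$$
Substitute this into (2.2). ∎

We now obtain the fundamental theorem [4, Theorem 3.2]. The set $\mathscr S$ below is arbitrary, so one may also prescribe the ball as target, fix the boundary, or require injectivity.

**Theorem 3.3.** *Let $\mathscr S$ be any set of maps with $|f(\mathcal M)|=\mu(\mathcal M)$. Then $E_V\ge\frac32\mu(\mathcal M)$ on $\mathscr S$, with equality exactly at the volume-/mass-preserving maps. Consequently, unless $\mathscr S$ contains no such map, every $f^*\in\mathscr S$ satisfies*
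$$
f^*\in\operatorname*{argmin}_{f\in\mathscr S}E_V(f)\iff |f^*(\tau)|=\mu(\tau)\ \text{ for all }\tau\in\mathbb T(\mathcal M). \tag{3.3}
$$

*Proof.* Expanding the squares and using (3.2), we get
$$
\sum_\tau\frac{\big(|f(\tau)|-\mu(\tau)\big)^2}{\mu(\tau)}
=\frac23E_V(f)-2|f(\mathcal M)|+\mu(\mathcal M)
=\frac23E_V(f)-\mu(\mathcal M). \tag{3.4}
$$
The left side is nonnegative, and it vanishes exactly when $f$ is volume-/mass-preserving. If it vanishes somewhere on $\mathscr S$, its minimizers are its zeros. ∎

*Remark 3.4.* The implication "$\Leftarrow$" in (3.3) always holds. If $\mu(\tau)=|\tau|$ and the total volume is the only constraint, then $\mathscr S$ contains the identity map, so "$\Rightarrow$" is unconditional as well. If volumes are taken with signs, as in [4, (3.5)], the same proof applies with $D_\tau$ in place of $|f(\tau)|$.

### 3.2. Gradient of the energy

The gradient formula [4, Theorem 3.4] follows without differentiating the Laplacian.

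**Theorem 3.5.** *Every map $f$ satisfies $\nabla_{\mathbf f}E_V(f)=3L_V(f)\mathbf f$.*

*Proof.* The term $3D_\tau^2/(2\mu(\tau))$ of (3.2) has gradient $3D_\tau N_\tau/\mu(\tau)$ with respect to $\mathbf f_\tau$. By (3.1), this is $3L_\tau(f)\mathbf f_\tau$. Sum over $\tau$. ∎

### 3.3. Necessity of the existence assumption

The exception in Theorem 3.3 cannot be avoided by any proof. Let $q=\#(\mathbb T(\mathcal M))$, and suppose that $q>3n$. This holds for every mesh in the tables of [4]. A small example is obtained by cutting two opposite edges of a tetrahedron into seven segments each and joining the segments in pairs, which gives $n=16$ and $q=49$.

We use three standard facts on semialgebraic sets [2, Sections 2.2 and 2.8]:

- The image of such a set under a semialgebraic map is semialgebraic and has no greater dimension.
- Its closure is semialgebraic and has the same dimension.
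- If $K$ is semialgebraic and nonempty, then $\dim(\overline K\setminus K)<\dim K$.

**Proposition 3.6.** *Let $q>3n$, and let $\mathscr A\subset\mathbb R^{n\times3}$ be a semialgebraic set of maps, at least one of which flattens no tetrahedron. Then there are masses $\mu$ such that $E_V$ attains its minimum on $\{f\in\mathscr A:|f(\mathcal M)|=\mu(\mathcal M)\}$, but no minimizer is volume-/mass-preserving.*

*Proof.* Let $K\subset\mathbb R^q$ consist of those vectors $(|f(\tau)|)_\tau$, $f\in\mathscr A$, whose entries are all positive. This set is nonempty and semialgebraic. Volumes are invariant under translation, so $\dim K\le3n-3<q-1$.

The closure of $\overline K\setminus K$ has smaller dimension than $K$, and therefore misses some $\mathbf w\in K$. Hence there is a closed ball $U$ about $\mathbf w$, inside the open positive orthant, such that $K\cap U$ is compact. The hyperplane $P=\{\mathbf x:\sum x_\tau=\sum w_\tau\}$ has dimension $q-1$, so it contains points $\mu\notin K$ arbitrarily close to $\mathbf w$. Put
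$$
d(\mathbf x)=\sum_\tau\frac{(x_\tau-\mu(\tau))^2}{\mu(\tau)},
$$
and take $\mu$ so close to $\mathbf w$ that the ellipsoid $\{d\le d(\mathbf w)\}$ lies in $U$.

By (3.4), minimizing $E_V$ now amounts to minimizing $d$ on the nonempty compact set $K\cap U\cap P$. A minimizer therefore exists. It is not volume-/mass-preserving, because $\mu\notin K$. ∎

For example, $\mathscr A$ may consist of all maps, or of the maps into the unit ball that send the boundary vertices to the sphere.

## 4. Local convergence of the VSEM iteration

The VSEM algorithm fixes $\mathbf f_{\mathtt B}$ and repeatedly solves
$$
[L_V(f^{(m)})]_{\mathtt I,\mathtt I}\,\mathbf f_{\mathtt I}^{(m+1)}=-[L_V(f^{(m)})]_{\mathtt I,\mathtt B}\,\mathbf f_{\mathtt B}.
$$
By Theorem 3.5, this is the iteration
$$
\mathbf f_{\mathtt I}^{(m+1)}=\mathbf f_{\mathtt I}^{(m)}-\tfrac13[L_V(f^{(m)})]_{\mathtt I,\mathtt I}^{-1}\,\nabla_{\mathbf f_{\mathtt I}}E_V(f^{(m)}). \tag{4.1}
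$$

In [4, Theorem 4.3], the increments are written as $\mathcal P_m\boldsymbol\varepsilon^{(0)}$. The matrices $\mathcal P_m$ are assumed to be bounded and diagonalizable, with nonincreasing spectral radii below one. The proof infers that a limit of $\mathcal P_m^{1/m}$ has spectral radius below one. The sequence $\mathcal P_m=\frac12I$ shows that this inference is invalid. We neither prove nor disprove that theorem for the actual iterates. We prove instead a result whose hypotheses concern the limit map.

**Theorem 4.1.** *Let $f^*$ be a critical point of $E_V$ with respect to $\mathbf f_{\mathtt I}$, with positive definite Hessian. Suppose that the ratios $a_\tau=D_\tau(f^*)/\mu(\tau)$ are positive and that $\max a_\tau<2\min a_\tau$. Then (4.1) converges R-linearly to $f^*$ from every sufficiently close initial map with the same boundary values.*

*Proof.* Write $D_\tau=D_\tau(f^*)$, and let $\mathbf h\in\mathbb R^{n\times3}$ be nonzero with $\mathbf h_{\mathtt B}=\mathbf 0$. Since $D_\tau\neq0$, we can write $\mathbf h_\tau=\mathbf 1\mathbf b_\tau^\top+\mathbf f^*_\tau H_\tau$ with $H_\tau\in\mathbb R^{3\times3}$. Lemma 3.1 gives
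$$
\|\mathbf h\|_*^2:=\operatorname{trace}\big(\mathbf h^\top L_V(f^*)\mathbf h\big)=\sum_\tau a_\tau D_\tau\|H_\tau\|^2 .
$$
This is positive, for otherwise $\mathbf h$ would be constant on each tetrahedron and hence zero. Thus (4.1) is well defined and smooth near $f^*$.

Put $p(H)=(\operatorname{trace}H)^2-\operatorname{trace}(H^2)$. Then
$$
D_\tau(\mathbf f^*+t\mathbf h)=D_\tau\det(I_3+tH_\tau)=D_\tau\Big(1+t\operatorname{trace}H_\tau+\tfrac{t^2}2p(H_\tau)+O(t^3)\Big).
$$
By (3.2),
$$
Q(\mathbf h):=\frac13\frac{d^2}{dt^2}\Big|_{t=0}E_V(\mathbf f^*+t\mathbf h)=\sum_\tau a_\tau D_\tau\big((\operatorname{trace}H_\tau)^2+p(H_\tau)\big).
$$
The total signed volume depends only on $\mathbf f_{\mathtt B}$: when each determinant is expanded along its first column, the terms from interior faces cancel. Hence $\sum_\tau D_\tau\,p(H_\tau)=0$.

Split $H_\tau=X_\tau+Y_\tau+Z_\tau$ orthogonally into its scalar, traceless symmetric and skew-symmetric parts. Then
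$$
(\operatorname{trace}H_\tau)^2=3\|X_\tau\|^2,\qquad p(H_\tau)=2\|X_\tau\|^2-\|Y_\tau\|^2+\|Z_\tau\|^2 .
$$
Choose $c$ with $\frac32\max a_\tau<c<3\min a_\tau$. As in the usual proof of Korn's first inequality, we add the vanishing sum $c\sum_\tau D_\tau\,p(H_\tau)$. This gives
$$
2\|\mathbf h\|_*^2-Q(\mathbf h)=\sum_\tau D_\tau\Big((2c-3a_\tau)\|X_\tau\|^2+(3a_\tau-c)\|Y_\tau\|^2+(a_\tau+c)\|Z_\tau\|^2\Big)>0 .
$$
Together with the Hessian assumption, we have $0<Q(\mathbf h)<2\|\mathbf h\|_*^2$.

Since the gradient vanishes at $f^*$, the derivative of the iteration map there is
$$
\mathbf h_{\mathtt I}\mapsto\mathbf h_{\mathtt I}-\tfrac13[L_V(f^*)]_{\mathtt I,\mathtt I}^{-1}\,\nabla^2_{\mathbf f_{\mathtt I}}E_V(f^*)[\mathbf h_{\mathtt I}].
$$
It is self-adjoint for the inner product of $\|\cdot\|_*$, with quadratic form $\|\mathbf h\|_*^2-Q(\mathbf h)$. Its norm is therefore less than one. By continuity, (4.1) is a contraction on a small ball about its fixed point $f^*$. ∎

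## 5. Convergence of the projected gradient method

To compute optimal mass transport maps, Huang et al. minimize a cost $\mathcal C$ over a set $\mathscr F$ of maps. Starting from $\mathbf f^{(0)}\in\mathscr F$, they iterate
$$
\overline{\mathbf f}^{(m+1)}=\mathbf f^{(m)}-\alpha_m\nabla\mathcal C(\mathbf f^{(m)}),\qquad \mathbf f^{(m+1)}=\Pi_{\mathscr F}\big(\overline{\mathbf f}^{(m+1)}\big)\in\mathscr F .
$$
Let $\mathbf f^*$ be a minimizer. The projection properties used in the proof of [4, Theorem 5.1] are
$$
\big\langle \mathbf f^{(m+1)}-\overline{\mathbf f}^{(m+1)},\ \mathbf f^{(m+1)}-\mathbf z\big\rangle\le0\qquad\text{for }\mathbf z\in\{\mathbf f^{(m)},\mathbf f^*\}. \tag{5.1}
$$
They suffice for the standard telescoping argument, as found in [1], and the further nonexpansiveness assumption of [4] is not needed. Write $\Delta_m=\mathcal C(\mathbf f^{(m)})-\mathcal C(\mathbf f^*)$ and $r_m=\|\mathbf f^{(m)}-\mathbf f^*\|$.

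**Theorem 5.1.** *Let $\mathcal C$ be convex with $L$-Lipschitz gradient. Assume (5.1) and $0<\eta\le\alpha_m\le\kappa/L$, where $1\le\kappa<2$. Then*
$$
m\Delta_m\le\frac{r_0^2}{2\eta}+\frac{\kappa(\kappa-1)}{(2-\kappa)\eta L}\,\Delta_0 .
$$

*Proof.* Let $\mathbf x=\mathbf f^{(k)}$ and $\mathbf y=\mathbf f^{(k+1)}$. Convexity and the Lipschitz bound give
$$
\mathcal C(\mathbf y)-\mathcal C(\mathbf z)\le\langle\nabla\mathcal C(\mathbf x),\mathbf y-\mathbf z\rangle+\tfrac L2\|\mathbf y-\mathbf x\|^2 .
$$
For $\mathbf z\in\{\mathbf x,\mathbf f^*\}$, (5.1) bounds the inner product by $\langle\mathbf x-\mathbf y,\mathbf y-\mathbf z\rangle/\alpha_k$. Hence
$$
2\alpha_k\big(\mathcal C(\mathbf y)-\mathcal C(\mathbf z)\big)\le\|\mathbf x-\mathbf z\|^2-\|\mathbf y-\mathbf z\|^2+(\kappa-1)\|\mathbf y-\mathbf x\|^2 .
$$
The choice $\mathbf z=\mathbf x$ shows that $\Delta_{k+1}\le\Delta_k$ and $\|\mathbf y-\mathbf x\|^2\le\frac{2\kappa}{(2-\kappa)L}(\Delta_k-\Delta_{k+1})$. The choice $\mathbf z=\mathbf f^*$ then gives
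$$
2\eta\Delta_{k+1}\le r_k^2-r_{k+1}^2+\frac{2\kappa(\kappa-1)}{(2-\kappa)L}(\Delta_k-\Delta_{k+1}).
$$
Sum over $0\le k<m$, and use $0\le\Delta_m\le\Delta_{k+1}$. ∎

*Remark 5.2.* For $\kappa=1$, we get $(m+1)\Delta_m\le r_0^2/(2\eta)+\Delta_0$. This implies the bound $(m+1)\Delta_m\le4r_0^2/(2\eta+\eta^2L)+\Delta_0$ of [4].

The endpoint $\kappa=2$, which [4] allows, must be excluded from the general statement, even with exact line search. Take $\mathcal C(x,y)=9x^2+4y^2$, so that $L=18$, and project orthogonally onto the line $y=27$. At $(\pm4,27)$, the exact step along the negative gradient is $1/9=2/L$. The iterates alternate between these two points, while the minimizer is $(0,27)$.

## 6. Concluding remarks

We derived the energy formula, the fundamental theorem and the gradient formula of VSEM from the identities $\mu(\tau)L_\tau=N_\tau N_\tau^\top$ and $N_\tau^\top\mathbf f_\tau=D_\tau I_3$. The minimizers are exactly the volume-/mass-preserving maps whenever such a map is admissible. When none is, (3.4) shows that they are the admissible maps whose image volumes best fit the masses in the weighted least-squares sense. Our convergence result for VSEM is only local, and we do not address convergence from an arbitrary initial map.
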